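\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\norm}[1]{\left\Vert #1 \right\Vert_2}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ttrue}{\theta^\natural}
\newcommand{\that}{\hat{\theta}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title{A Short Proof of the Gaussian Width Bound\\ for Constrained $M$-Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the error bound of Li, Hsieh, Zerbib and Cevher for constrained maximum-likelihood regression. It covers all canonical generalized linear models, with Gaussian or Rademacher design, and keeps the constant $2\sqrt{2\pi}$. The proof sums one quadratic inequality over the sample, and needs no symmetrization, Slepian comparison or chaining. The original statement needs a correction for very narrow cones. We prove it as printed when the Gaussian width is at least $1$, and for every cone when the width is taken over the unit ball instead of the unit sphere.
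\end{abstract}

\section{Introduction}

Suppose that we observe independent pairs $(a_i,y_i) \in \R^p \times \R$, $i = 1,\ldots,n$, where the law of $y_i$ given $a_i$ depends on an unknown $\ttrue \in \R^p$. Prior knowledge that $g(\ttrue) \leq c$, with $g$ continuous and convex, suggests the estimator
\begin{equation}
\that \in \arg\min_{\theta \in \cG} f_n(\theta), \qquad \cG := \{ \theta \in \R^p : g(\theta) \leq c \}, \label{eq_that}
\end{equation}
where $f_n$ is a continuously differentiable convex loss.

The main theorem of Li, Hsieh, Zerbib and Cevher \cite[Theorem 4.1]{LHZC} concerns the negative log-likelihood of a canonical generalized linear model (GLM). It bounds the expected error of $\that$ in terms of a Gaussian width and the variance of the noise. Two features make such a bound delicate. The law of the noise $\varepsilon_i := y_i - \E[y_i \mid a_i]$ varies with $a_i$, so conditioning on the noise changes the law of the design. Also, no moment of the noise beyond the second may appear in the bound.

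We deal with both features through a single inequality that holds for \emph{every} value of the noise.
\begin{itemize}
\item Section \ref{sec_framework} presents this inequality, and the bound obtained by summing it over the sample.
\item Section \ref{sec_matched} states the resulting theorem for $c = g(\ttrue)$, and Section \ref{sec_mismatch} its extension to $c > g(\ttrue)$.
\item Section \ref{sec_sharp} shows that the statement printed in \cite{LHZC} fails for a half-line, so a correction for narrow cones is unavoidable.
\end{itemize}
The appendices contain the complete proofs. They use no result from \cite{LHZC}.

\section{Related Works}

Let $A \in \R^{n \times p}$ have rows $a_i$. The task is to bound a supremum of the multiplier process $v \mapsto \ip{A^T \varepsilon}{v}$. The argument in \cite[Appendix B]{LHZC} symmetrizes with standard Gaussian variables $h_i$, applies Slepian's lemma, and then computes separately for each design. Two of its steps are not valid. It treats the products $h_i \varepsilon_i$ as Gaussian, which they are not, even for Gaussian noise. For the Rademacher design, it takes the covariance of $A^T h$ given $A$ to be $nI$, whereas this covariance is $A^T A$.

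Some special cases have known short treatments. If the noise is independent of the design, one can condition on it, as in \cite[Lemma 2.8]{Neykov}. If the design is Gaussian, one can split $a_i$ into its component along $\ttrue$ and an independent remainder, as in \cite{PVY}. Neither device handles a GLM with Rademacher design, where $\ip{a_i}{\ttrue}$ may determine all of $a_i$.

The closest general result is due to Mendelson \cite[Corollary 1.10]{Mendelson}. It allows arbitrary dependence between $\varepsilon_i$ and $a_i$, and rests on generic chaining and the majorizing measure theorem. Its bound has unspecified constants and involves an $L_q$-norm of the noise with $q > 2$, so it does not give the theorem. The inequality of Han and Wellner \cite{HW} requires noise independent of the design. The subgaussian comparison theorem now has a very short proof \cite{ST}, but a variance bound does not make $A^T \varepsilon$ subgaussian.

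We borrow several ideas. The deterministic step in Section \ref{sec_idea} is that of \cite{LHZC}; see also \cite{NRWY}. Telescoping a Gaussian-smoothed support function comes from online learning. We follow Abernethy, Lee, Sinha and Tewari \cite{ALST}, who also use sublinearity to change the smoothing scale. Proving martingale inequalities with such potentials is Burkholder's method; see \cite{FRS}. The passage from Gaussian to Rademacher variables is classical \cite[Chapter 4]{LT}. The ingredient we believe to be new is Lemma \ref{lem_step}, which takes the place of the worst-case Hessian bounds in \cite{ALST}.

\section{A Smoothing Framework} \label{sec_framework}

From now on, $h$ is a standard Gaussian vector in $\R^p$, and $\cB$ and $\mathcal{S}^{p-1}$ are the Euclidean unit ball and sphere.

\subsection{Basic Idea} \label{sec_idea}

\begin{defn}[Feasible Cone and Restricted Strong Convexity]
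The \emph{feasible cone} $\cK$ is the closed conic hull of $\cG - \ttrue$. \emph{Restricted strong convexity} (RSC) with parameter $\mu > 0$ means that
\begin{equation}
\ip{\nabla f_n(\ttrue + e) - \nabla f_n(\ttrue)}{e} \geq \mu \norm{e}^2 \label{eq_RSC}
\end{equation}
for all $e \in \cG - \ttrue$.
\end{defn}

We exclude the trivial case $\cK = \{0\}$. Under RSC, $f_n$ grows at least quadratically on $\cG$, so a minimizer $\that$ exists. Put $e := \that - \ttrue$. Optimality gives $\langle \nabla f_n(\that), e \rangle \leq 0$, and then (\ref{eq_RSC}) gives $\mu \norm{e}^2 \leq \ip{-\nabla f_n(\ttrue)}{e}$. Therefore
\begin{equation}
\mu \norm{e} \leq \max_{v \in \cK \cap \cB} \ip{-\nabla f_n(\ttrue)}{v}. \label{eq_basic}
\end{equation}

In a GLM, the right-hand side is a support function evaluated at $n^{-1}\sum_i \varepsilon_i a_i$. We smooth this function and add the terms $\varepsilon_i a_i$ one at a time. If each increment lies below a quadratic polynomial in $\varepsilon_i$, then only the conditional mean and variance of $\varepsilon_i$ matter.

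\subsection{A Quadratic Upper Bound}

For a non-empty compact set $\cT \subset \R^p$ with diameter $d$, define
\[
\varphi(x) := \max_{v \in \cT} \ip{x}{v}, \qquad
\Phi(x) := \E\, \varphi(x+h), \qquad
\omega = \omega(\cT) := \E\, \varphi(h).
\]
The function $\varphi$ is Lipschitz, subadditive and positively homogeneous. Its gradient exists almost everywhere and lies in $\cT$. We have $\Phi(0) = \omega$, and $\Phi \geq \varphi$ by Jensen's inequality.

\begin{lem} \label{lem_step}
There is a measurable function $Z : \R^p \times \R^p \to [0,\infty]$, with $\E\, Z(x,h)^2 \leq d^2/2$ for every $x$, such that for all $x, a \in \R^p$ and $t \in \R$,
\[
\Phi(x + ta) \leq \Phi(x) + t \ip{\nabla \Phi(x)}{a} + t^2 \left( \frac{\omega}{2} + Z(x,a) \right).
\]
\end{lem}

Since $Z$ does not involve $t$, the step $t$ may depend on $a$ in any way.

\subsection{A Multiplier Inequality}

Summing Lemma \ref{lem_step} over the sample yields the following bound.

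\begin{lem} \label{lem_sum}
Let the pairs $(a_i,\varepsilon_i)$ be independent, with $\E[\varepsilon_i \mid a_i] = 0$ and $\sigma_i^2 := \E[\varepsilon_i^2 \mid a_i] < \infty$. Let $A$ have i.i.d.\ standard Gaussian or i.i.d.\ Rademacher entries. Let $\cE$ be an event determined by $A$ with $\mathbb{P}(\cE) \geq 1/2$, and let $\sigma \geq 0$ satisfy $\E[\sigma_i^4 \mid \cE] \leq \sigma^4$ for all $i$. Then
\[
\E \left[ \varphi(A^T \varepsilon) \mid \cE \right] \leq \sigma \sqrt{\pi n\, \omega\, (\omega + 2d)}.
\]
\end{lem}

\begin{rem}
The condition on $\sigma$ holds whenever $\sigma_i \leq \sigma$ on $\cE$ for all $i$. It asks for no fourth moment of the noise.
\end{rem}

\section{The Gaussian Width Bound for Canonical GLMs} \label{sec_matched}

In a canonical GLM with cumulant function $b$, we have $\E[y_i \mid a_i] = b'(\ip{a_i}{\ttrue})$. The maximum-likelihood estimator is (\ref{eq_that}) with
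\[
f_n(\theta) := \frac{1}{n} \sum_{i=1}^n \bigl( b(\ip{a_i}{\theta}) - y_i \ip{a_i}{\theta} \bigr),
\qquad \text{so that} \qquad
-\nabla f_n(\ttrue) = \frac{1}{n} A^T \varepsilon.
\]
Fix $\mu > 0$, and let $\cE$ be the event that RSC holds with parameter $\mu$. The responses cancel in (\ref{eq_RSC}), so $\cE$ is determined by $A$. As in \cite{LHZC}, the expected error is taken conditionally on $\cE$.

In \cite{LHZC}, $\sigma_{\max}$ is the largest of the standard deviations $\sigma_i = \sqrt{\mathrm{var}(y_i \mid a_i)}$. It stands outside the expectation over $A$, and so serves as a constant upper bound on them. We allow any such bound, and more generally any constant $\sigma_{\max} \geq 0$ with $\E[\sigma_i^4 \mid \cE] \leq \sigma_{\max}^4$ for all $i$. The latter can be finite when the $\sigma_i$ are unbounded, as in Poisson regression with Gaussian design.

\begin{defn}[Gaussian Widths of a Cone]
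The widths of $\cK$ over the ball and over the sphere are
\[
\omega(\cK \cap \cB) = \E \max_{v \in \cK \cap \cB} \ip{h}{v}, \qquad
\omega_1(\cK) := \E \max_{v \in \cK \cap \mathcal{S}^{p-1}} \ip{h}{v}.
\]
\end{defn}

\begin{thm} \label{thm_main}
In a canonical GLM with $c = g(\ttrue)$, let $A$ have i.i.d.\ standard Gaussian or i.i.d.\ Rademacher entries, and suppose that $\mathbb{P}(\cE) \geq 1/2$. Then
\[
\E \left[ \Vert \that - \ttrue \Vert_2 \,\middle\vert\, \cE \right] \leq 2 \sqrt{2\pi}\, \sigma_{\max} \frac{w}{\mu \sqrt{n}},
\]
both for $w = \omega(\cK \cap \cB)$ and for $w = \max\{ \omega_1(\cK), 1 \}$.
\end{thm}

\begin{rem}
The statement in \cite{LHZC} has $w = \omega_1(\cK)$, so we recover it exactly when $\omega_1(\cK) \geq 1$. The proof there equates the maximum over $\cK \cap \mathcal{S}^{p-1}$ with the norm of the projection onto $\cK$. That norm is in fact the maximum over $\cK \cap \cB$, which leads to our first choice of $w$. The two widths differ by at most $1/\sqrt{2\pi}$; see Appendix \ref{app_main}.
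\end{rem}

\section{Extension to a Mismatched Constraint} \label{sec_mismatch}

If $c > g(\ttrue)$, then $\cK = \R^p$, and RSC is impossible for $n < p$. The remedy in \cite[Corollary 5.2]{LHZC} is to discard small errors, and our proof carries over. Fix $\tau > 0$ such that $\mathcal{F}_\tau := (\cG - \ttrue) \setminus \tau \cB$ is non-empty, and let $\cK_\tau$ be the closed conic hull of $\mathcal{F}_\tau$.

\begin{cor} \label{cor_mismatch}
Take the model and design of Theorem \ref{thm_main}, with $c > g(\ttrue)$. Let $\cE$ now be the event that (\ref{eq_RSC}) holds on $\mathcal{F}_\tau$, and define $\sigma_{\max}$ accordingly. If $\mathbb{P}(\cE) \geq 1/2$, then
\[
\E \left[ \Vert \that - \ttrue \Vert_2 \,\middle\vert\, \cE \right] \leq \tau + 2 \sqrt{2\pi}\, \sigma_{\max} \frac{w}{\mu \sqrt{n}},
\]
both for $w = \omega(\cK_\tau \cap \cB)$ and for $w = \max\{ \omega_1(\cK_\tau), 1 \}$.
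\end{cor}

\section{Sharpness of the Statement} \label{sec_sharp}

One cannot take $w = \omega_1(\cK)$ for every cone. Let $u$ be the first coordinate vector, and set $g(\theta) := 1 + \mathrm{dist}(\theta, \R_+ u)$, $\ttrue := 0$ and $c := 1$. Then $\cG = \cK = \R_+ u$. In the linear model with standard Gaussian noise and Rademacher design, RSC always holds with $\mu = 1$, and
\[
\that = \Bigl( \frac{1}{n} \sum_{i=1}^n a_{i1} y_i \Bigr)_+ u, \qquad
\E\, \Vert \that - \ttrue \Vert_2 = \frac{1}{\sqrt{2\pi n}}.
\]
Yet $\omega_1(\cK) = \E \ip{h}{u} = 0$. On the other hand, $\omega(\cK \cap \cB) = 1/\sqrt{2\pi}$, so this example attains the bound of Theorem \ref{thm_main} up to the factor $2\sqrt{2\pi}$.

\section{Discussion}

The proof gives slightly more than the theorem. By (\ref{eq_final}) below, $2\sqrt{2\pi}\, w$ can be replaced by $\sqrt{\pi \omega (\omega + 4)}$, where $\omega = \omega(\cK \cap \cB)$. The constant thus tends to $\sqrt{\pi}$ for wide cones. We have not optimized this constant or the threshold $1$ on $\omega_1(\cK)$.

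The exponential family enters only through the conditional mean of $y_i$. Theorem \ref{thm_main} therefore also holds for quasi-likelihood estimation, where only that mean is correctly specified.

\appendix

\section{Proof of Lemma \ref{lem_step}}

We use the following textbook facts \cite[Chapter 1]{Bogachev}. A Lipschitz function $F$ on $\R^p$ has an orthogonal expansion $F = \sum_{k \geq 0} F_k$ in $L_2$ of the standard Gaussian measure, where $F_k$ is a combination of Hermite polynomials of total degree $k$. Here $F_0 = \E\, F(h)$ and $F_1(a) = \ip{\E\, \nabla F(h)}{a}$. For $|\rho| < 1$,
\begin{align}
\E\, F\bigl(\rho a + \sqrt{1-\rho^2}\, h\bigr) &= \sum_{k \geq 0} \rho^k F_k(a), \label{eq_mehler} \\
\E \norm{\nabla F(h)}^2 &= \sum_{k \geq 1} k\, \E\, F_k(h)^2. \label{eq_energy}
\end{align}
Mehler's formula (\ref{eq_mehler}) holds at every $a$, because the law of $\rho a + \sqrt{1-\rho^2}\, h$ has a bounded density with respect to that of $h$.

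Fix $x$. Translating $\cT$ adds a linear function to $\Phi$ and leaves $\omega$ and $d$ unchanged, so we may assume that $\nabla \Phi(x) = 0$. Put $U := \varphi(x + \cdot)$. Then $\E\, \nabla U(h) = 0$, so $U_1 = 0$, while $U_0 = \Phi(x)$ and $\varphi_0 = \omega$. Define
\[
Z(x,a)^2 := \frac{1}{2} \sum_{k \geq 1} k \left( U_k(a)^2 + \varphi_k(a)^2 \right).
\]
Each term is continuous in $(x,a)$, so $Z$ is measurable. Let $h'$ be an independent copy of $h$. By (\ref{eq_energy}) and $\E\, \nabla U(h) = 0$,
\[
2\, \E\, Z(x,h)^2 = \E \norm{\nabla U(h) - \nabla \varphi(h')}^2 \leq d^2,
\]
since both gradients lie in $\cT$.

Given $t$, put $s := \sqrt{1+t^2}$, $\rho := t/s$ and $r := s - 1 \in [0, t^2/2]$. With $z := \rho a + \sqrt{1-\rho^2}\, h$, we have $ta + h = z + rz$, and hence
\[
\varphi(x + ta + h) \leq U(z) + r \varphi(z).
\]
Taking expectations and applying (\ref{eq_mehler}),
\[
\Phi(x+ta) \leq \Phi(x) + r\omega + \sum_{k \geq 2} \rho^k U_k(a) + r \sum_{k \geq 1} \rho^k \varphi_k(a).
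\]
By the Cauchy--Schwarz inequality, the last two terms total at most $\sqrt{2C}\, Z(x,a)$, where
\[
C := r^2 \rho^2 + (1+r^2) \sum_{k \geq 2} \frac{\rho^{2k}}{k} \leq \frac{t^4}{2 s^2} \left( r + 1 + r^2 \right) \leq \frac{t^4}{2}.
\]
Here we used $r \leq t^2/2$, $\sum_{k \geq 2} \rho^{2k} = t^4/s^2$ and $s = 1 + r$. Since also $r\omega \leq t^2 \omega/2$, the lemma follows. \qed

\section{Proof of Lemma \ref{lem_sum}}

Suppose first that $A$ is Gaussian. For $\lambda > 0$, put $S_i := \lambda^{-1} \sum_{j \leq i} \varepsilon_j a_j$ and $Z_i := Z(S_{i-1}, a_i)$. Since $a_i$ is independent of $S_{i-1}$, we have $\E\, Z_i^2 \leq d^2/2$, and so $\E[Z_i^2 \mid \cE] \leq d^2$.

Apply Lemma \ref{lem_step} with $x = S_{i-1}$, $a = a_i$ and $t = \varepsilon_i/\lambda$, and sum over $i$. Given $A$, the variable $\varepsilon_i$ is independent of $S_{i-1}$, with mean $0$ and variance $\sigma_i^2$. Therefore
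\[
\E[\Phi(S_n) \mid A] \leq \omega + \frac{1}{\lambda^2} \sum_{i=1}^n \sigma_i^2 \left( \frac{\omega}{2} + \E[Z_i \mid A] \right).
\]
Now average over $\cE$. The Cauchy--Schwarz inequality gives $\E[\sigma_i^2 \mid \cE] \leq \sigma^2$ and $\E[\sigma_i^2 Z_i \mid \cE] \leq \sigma^2 d$. Since $\varphi(A^T\varepsilon) \leq \lambda \Phi(S_n)$ for every $\lambda > 0$,
\begin{equation}
\E[\varphi(A^T \varepsilon) \mid \cE] \leq \inf_{\lambda > 0} \left\{ \lambda \omega + \frac{n \sigma^2}{\lambda} \left( \frac{\omega}{2} + d \right) \right\} = \sigma \sqrt{2 n\, \omega\, (\omega + 2d)}. \label{eq_gauss}
\end{equation}

If $A$ is Rademacher, put $\tilde{A}_{ij} := A_{ij} |\gamma_{ij}|$, where the $\gamma_{ij}$ are i.i.d.\ standard Gaussian and independent of $(A,\varepsilon)$. Then $\tilde{A}$ is a standard Gaussian matrix that determines $A$, and $\varepsilon$ has the same law given $\tilde{A}$ as given $A$. So (\ref{eq_gauss}) applies to $\tilde{A}$. As $\E[\tilde{A} \mid A, \varepsilon] = \sqrt{2/\pi}\, A$, Jensen's inequality gives
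\[
\E[\varphi(A^T \varepsilon) \mid \cE] \leq \sqrt{\pi/2}\; \E[\varphi(\tilde{A}^T \varepsilon) \mid \cE],
\]
which proves the lemma. \qed

\section{Proof of Theorem \ref{thm_main} and Corollary \ref{cor_mismatch}} \label{app_main}

Take $\cT := \cK \cap \cB$. By (\ref{eq_basic}) and Lemma \ref{lem_sum},
\begin{equation}
\E \left[ \Vert \that - \ttrue \Vert_2 \,\middle\vert\, \cE \right] \leq \frac{\sigma_{\max} \sqrt{\pi\, \omega\, (\omega + 2d)}}{\mu \sqrt{n}}. \label{eq_final}
\end{equation}
It suffices to check that $\omega (\omega + 2d) \leq 8 w^2$.

\paragraph{Case 1: $w = \omega$.} For $u, v \in \cT$, we have
\[
\omega \geq \E \max\{ \ip{h}{u}, \ip{h}{v} \} = \norm{u - v}/\sqrt{2\pi}.
\]
Hence $d \leq \sqrt{2\pi}\, \omega$, and the claim follows from $1 + 2\sqrt{2\pi} < 8$.

\paragraph{Case 2: $w = \max\{\omega_1(\cK), 1\}$.} Let $M$ be the maximum of $\ip{h}{v}$ over $\cK \cap \mathcal{S}^{p-1}$, and fix a unit vector $u \in \cK$. Since $M \geq \ip{h}{u}$, we have $\varphi(h) = M_+ \leq M + (-\ip{h}{u})_+$. Hence $\omega \leq \omega_1(\cK) + 1/\sqrt{2\pi} \leq 1.4\, w$. Also $d \leq 2 \leq 2w$, and the claim follows from $1.4 \cdot 5.4 < 8$.

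\medskip
This proves the theorem. For the corollary, on $\cE$ either $\Vert \that - \ttrue \Vert_2 \leq \tau$, or (\ref{eq_basic}) holds with $\cK_\tau$ in place of $\cK$. So the same argument applies with $\cT := \cK_\tau \cap \cB$, with $\tau$ added to the right-hand side of (\ref{eq_final}). \qed

\end{document}
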